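# An Extremal Analysis of the Time to First Repetition in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generators tend to repeat themselves. Fu, Lam, So and Shi studied this problem for Markov generation models, derived upper bounds on an averaged repetition probability, and attributed repetition to words of high inflow. We ask the opposite question: how much repetition is unavoidable? We first define the repetition horizon of a model as the expected number of steps until it traverses the same loop twice in a row. We then prove that the largest horizon on a vocabulary of $n$ words is $(3+o(1))2^n$. It is attained by scanning the vocabulary cyclically and emitting each word with probability $1/2$, and every nearly optimal model is close to this one after relabeling. Furthermore, we determine the exact exponential rate under any combination of top-$k$ truncation, a cap on transition probabilities, and a lower bound on inflow. For top-2 sampling the rate is the golden ratio. Without truncation or a cap, a word of inflow $I$ reduces the largest horizon to $2^{\,n-I+O(\log^2 n)}$. The main step is to show that a model whose cycles are all exponentially improbable must use a fixed cyclic word order with non-negligible probability.

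## 1 Introduction

Generated text often contains a fragment followed immediately by a copy of itself. Sampling rules such as top-$k$ sampling (Fan, Lewis, and Dauphin 2018) and nucleus sampling (Holtzman et al. 2020) are widely used to postpone this event.

Fu et al. (2021) analyzed the problem for models that predict each word from the previous one. They bounded a proxy for the repetition probability from above, in terms of the variance of the transition probabilities and the inflow of the words. They also proposed rebalanced encoding, which merges word pairs in order to bring all transition probabilities below a threshold $\gamma$. An upper bound, however, cannot show that a feature of the model forces repetition, and it does not say how much any remedy can achieve.

We therefore ask: **how long can a Markov model on $n$ words run before it repeats itself, and which model runs longest?** Greedy sampling lasts at most $2n$ steps. Uniform sampling, whose transition probabilities have no variance, lasts $O(n^2)$ steps. An elementary argument gives an upper bound of $n^{O(n)}$ for every model.

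We show that the answer is $(3+o(1))2^n$ and that the optimal model is essentially unique. We then compute the cost of top-$k$ truncation, of the threshold $\gamma$, and of high inflow. In each case an upper bound for all models is matched by a simple construction, which we call ring sampling.

## 2 Theoretical Framework

We first define the repetition horizon. We then state the bounds for Markov models and discuss their meaning. Finally, we explain what carries over to more general models. Throughout, $\log$ has base 2.

### 2.1 Definitions

Let $V$ be a vocabulary of $n$ words. The first two definitions follow Fu et al. (2021).

**Definition 2.1 (Markov Generation Model).** A model is a nonnegative matrix $B\in\mathbb R^{V\times V}$ with row sums at most 1. It generates $X_0,X_1,\dots$ by moving from $u$ to $v$ with probability $B_{uv}$. With the remaining probability it moves to an absorbing end-of-sentence state, EOS.

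**Definition 2.2 (Repetition).** A loop is a stretch of text of at least one step that begins and ends with the same word. A repetition consists of two adjacent identical loops:
$$(X_t,\dots,X_{t+\ell})=(X_{t+\ell},\dots,X_{t+2\ell}),\qquad \ell\ge1.$$
It starts at time $t$ and ends at time $t+2\ell$.

**Definition 2.3 (Repetition Horizon).** Let $T$ be the first time at which a repetition ends or EOS is generated. The repetition horizon of $B$ is
$$H(B)=\max_{o\in V}\mathbb E[\,T\mid X_0=o\,].$$

Following a fixed most probable successor of each word for $2n$ steps always produces a repetition or EOS. Hence $H(B)\le 2n(n+1)^{2n}$ for every model, and $H(B)\le 2n$ under greedy sampling. Three equal words in a row form a repetition, so uniform sampling has horizon $O(n^2)$.

**Definition 2.4 (Constraints and Inflow).** Let $k\in\{2,3,\dots,\infty\}$ and $0<\gamma\le1$, with $k\gamma\ge1$. We call $B$ a $(k,\gamma)$-model if every row has at most $k$ nonzero entries and every entry is at most $\gamma$. The inflow of a word $v$ is $\sum_uB_{uv}$.

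Top-$k$ sampling produces a $(k,1)$-model, and rebalanced encoding aims at an $(\infty,\gamma)$-model. Every model is an $(\infty,1)$-model.

### 2.2 Repetition Horizon Bounds

Define the model $Q$ on $\mathbb Z_n$ by
$$Q_{u,u+j}=\frac{2^{-j}}{1-2^{-n}},\qquad 1\le j\le n.$$

**Theorem 1.** *Over all models on $n$ words,*
$$\sup_BH(B)=\bigl(3+O(n^{-1/3})\bigr)\,2^n,$$
*and $H(Q)$ satisfies the same estimate.*

Appendix A.2 contains the proof. No irreducibility, stationarity or mixing assumption is needed. There are more than $(n-1)!$ simple cycles on $n$ words, so one might expect a model to gain by varying the order of its words. The theorem shows that asymptotically it cannot. It is optimal to fix the order and randomize only which words appear.

**Theorem 2.** *There is an absolute constant $K$ with the following property. If $n\ge2$, $s\ge0$ and $H(B)\ge2^{n-s}$, then the words can be labeled by $\mathbb Z_n$ so that*
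$$\sum_{u,v}\Bigl(\sqrt{B_{uv}}-\sqrt{Q_{uv}}\Bigr)^2\le K(s+\log^2n).$$

Appendix A.3 contains the proof. The left side is a sum over all $n$ rows. Thus, in any model within a factor $2^{o(n)}$ of the optimum, almost every word has next-word probabilities close to $\frac12,\frac14,\frac18,\dots$. In particular, making the rows as flat as possible is far from optimal.

To treat constraints, let $\mathcal P(k,\gamma)$ be the set of finitely supported probability vectors $(p_1,p_2,\dots)$ with at most $k$ nonzero entries, each at most $\gamma$. Put
$$x(k,\gamma)=\sup\Bigl\{y\ge1:\ \sum_{j\ge1}p_j^2y^j\le1\text{ for some }p\in\mathcal P(k,\gamma)\Bigr\}.$$

**Theorem 3.** *Fix $k$ and $\gamma$. Let $H^*$ be the supremum of $H(B)$ over $(k,\gamma)$-models on $n$ words that have a word of inflow at least $I$. Uniformly for $0\le I\le\gamma n$,*
$$\log H^*=\Bigl(n-\frac I\gamma\Bigr)\log x(k,\gamma)+o(n).$$
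*For $(k,\gamma)=(\infty,1)$ we have, more precisely, $\log H^*=n-I+O(\log^2n)$. Both statements remain true if inflow is measured by the column sums of $B^2$.*

Appendix A.4 contains the proof. We include $B^2$ because its column sums appear in the bound of Fu et al. (2021). The theorem gives a precise sense in which high inflow forces repetition: up to the error term, each unit of inflow halves the best possible horizon of an unconstrained model. It also limits that claim, since a model with inflow $n/2$ can still have an exponential horizon. Taking $I=0$ gives the cost of the two other constraints.

**Corollary 3.1.** *For finite $k$, the largest horizon under top-$k$ sampling is $\varphi_k^{\,n+o(n)}$, where $\varphi_k>1$ solves $\sum_{j=1}^k\varphi_k^{-j}=1$. In particular, $\varphi_2=(1+\sqrt5)/2$.*

**Corollary 3.2.** *We have $x(\infty,\gamma)=2$ if and only if $\gamma\ge1/2$. As $\gamma\to0$,*
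$$\ln x(\infty,\gamma)=(1+o(1))\,\gamma\ln(1/\gamma).$$

Appendix A.5 contains both proofs. A second candidate word already changes the best horizon from linear to exponential. A threshold $\gamma<1/2$ costs an exponential factor at a given vocabulary size. This does not conflict with the reported benefits of rebalanced encoding, which also changes the vocabulary and is not applied to extremal models.

### 2.3 Extension to General Generation Models

Consider a generator driven by a Markov chain on $N$ internal states, each of which emits a fixed word. A repetition of states produces a repetition of words. By Theorem 1, its horizon is at most $(3+o(1))2^N$. This is sharp when $N$ distinct words are available. Models with a finite context window and a fixed sampling rule are of this form (see Zekri et al. 2024).

Next, suppose that each step uses an independent random sub-transition matrix with mean $B$, as in the perturbation model of Fu et al. (2021). By independence, every text has the same probability as under $B$. The horizon is therefore $H(B)$.

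Some restriction on memory is necessary. A generator with unbounded memory can emit the Thue–Morse sequence, which uses two words and has no repetition in the sense of Definition 2.2 (Thue 1912).

## 3 Ring Sampling

The model $Q$ has a short description. Arrange the vocabulary in a ring, move around the ring, and toss a fair coin at each word to decide whether to emit it.

**Algorithm 1: Ring Sampling**

```python
def ring_sampling(n, length):
    text, u = [0], 0
    while len(text) < length:
        u = (u + 1) % n
        if random.random() < 0.5:
            text.append(u)
    return text
```

This description explains the constant in Theorem 1. The current word is emitted again one lap later with probability $1/2$. The following lap reproduces all $n$ tosses with probability $2^{-n}$. About one third of the resulting repetitions are shifts of a repetition that started one step earlier. New repetitions therefore appear at rate about $\frac12\cdot2^{-n}\cdot\frac23=2^{-n}/3$. Appendix A.2 makes this calculation rigorous.

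Under constraints, we replace the coin tosses by jumps of size $j$ with probability $p_j$, where $p$ nearly attains $x(k,\gamma)$. To obtain a prescribed inflow, we add words that lead into the ring and are never visited from it. These constructions give the lower bounds in Theorem 3. They are extremal examples and are not intended as models of language.

## 4 Related Works

The closest work is Fu et al. (2021), from which we take the model, the definition of repetition, inflow, and the threshold $\gamma$. Later studies connect repetition to self-reinforcement (Xu et al. 2022), training data (Li et al. 2023) and learning errors (Pipis et al. 2025). Vera Zúñiga (2026) tests the inflow explanation empirically. Chen and Wang (2026) characterize when a sampler can leave a loop that has already started. These works do not optimize the time to the first repetition over all models, and we know of no earlier determination of even its exponential order.

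In combinatorics on words, the repetitions studied here are called overlaps (Thue 1912). Currie (1987) classified the digraphs that admit arbitrarily long square-free walks. That is an existence question, whereas ours concerns how long a random walk survives. Norris, Peres, and Zhai (2014) study a different extremal question over all $n$-state chains, concerning first visits. Our problem also resembles the conjecture of Caccetta and Häggkvist (1978), in which a ring with short forward jumps is the conjectured extremal digraph for girth. We do not use that conjecture.

Our main external tool is the theorem of Seymour (1995) on fractional packings of directed cycles. We also use Doob's $h$-transform and the standard inequalities of Hoeffding (1963) and Pinsker. The jump law $p_j=\varphi_k^{-j}$ is the classical maximum-entropy law for symbols of unequal duration (Shannon 1948).

## 5 Conclusions

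A Markov model on $n$ words can postpone its first repetition for $(3+o(1))2^n$ steps in expectation and no longer. Ring sampling is essentially the only way to do so. Truncation, capped probabilities and high inflow change the exponential rate according to one explicit formula. These results describe the best that any model can do for large $n$. They do not predict the horizon of a particular trained model, which may be far shorter.

---

# Appendix. Supplementary Material

## A.1 Auxiliary Lemmas

We assume throughout that $n$ is sufficiently large. A *cycle* is a simple directed cycle, considered up to rotation and possibly of length 1. The *weight* $w$ of a walk or cycle is the product of its transition probabilities. The weight of a family is the sum of the weights of its members. For $W\subseteq V$, put
$$Z_1(W)=\sum_{C\subseteq W}w(C),\qquad Z_2(W)=\sum_{C\subseteq W}w(C)^2,$$
where the sums run over cycles with all their words in $W$.

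Two facts hold for every substochastic matrix.

**(F1)** The simple paths from $u$ to $v$ have total weight at most 1, because they describe disjoint events. The same holds for the cycles through a given word. Hence the cycles through an edge $(u,v)$ have total weight at most $B_{uv}$, and all cycles together have weight at most $n$.

**(F2)** From any initial distribution, the probability that the first cycle closed by the chain is $C$ is at most $w(C)$. Indeed, the chain must follow $C$ for a full lap from its first visit to a word of $C$.

Start the chain at a word $o$ attaining $H=H(B)$, and define
$$\mu(v)=\mathbb E\,\#\{0\le t<T:X_t=v\},\qquad \pi=\mu/H,\qquad V_0=\{v:\pi(v)\ge n^{-10}\}.$$
Then $\pi$ is a probability distribution on $V$. Let $E_t(C)$ be the event that $X_t\in C$ and the next $2|C|$ steps follow $C$.

**Lemma 1.** *Suppose $H\ge n^{10}$.*

*(a) For the chain started from $\pi$, the law of $X_j$ is within total variation distance $j/H$ of $\pi$. With probability at least $1-n^{-7}$, all of $X_0,\dots,X_{n+2}$ lie in $V_0$.*

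*(b) $Z_1(V_0)\ge1-n^{-7}$ and $Z_2(V_0)\le2n^{11}/H$.*

*Proof.* Let $A$ be the full transition matrix, including EOS. Shifting time by one step gives
$$(\mu A)(v)=\mu(v)-\mathbf 1_{v=o}+\Pr\nolimits_o(X_T=v).$$
Thus $\pi A$ is within distance $1/H$ of $\pi$. Applying $A$ does not increase this distance, which proves the first claim. The probability of being outside $V_0$ at some time up to $n+2$ is then at most $(n+3)(n^{-9}+(n+2)/H)\le n^{-7}$.

A chain that stays in $V_0$ for $n$ steps closes a cycle there. So (F2) gives the bound on $Z_1$.

Fix $v$, and count the pairs $(t,C)$ for which $t<T$, $X_t=v$ and $E_t(C)$ holds. Each $t$ has at most one such $C$. For the earliest pair we have $T\le t+2|C|$, so $v$ occurs at most twice among $X_t,\dots,X_{T-1}$. The count is therefore at most 2. Taking expectations gives $\mu(v)\sum_{C\ni v}w(C)^2\le2$. Dividing by $\mu(v)$ and summing over $v\in V_0$ bounds $Z_2$. ∎

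A fractional cycle packing assigns nonnegative values to the cycles of a digraph so that the values through each vertex sum to at most 1.

**Lemma 2 (Seymour 1995).** *Let $\tau\ge16$. If every fractional cycle packing of a digraph has total value at most $\tau$, then some set of $O(\tau\log\tau\log\log\tau)$ vertices meets every cycle.*

Given a linear order on the words, call a cycle *increasing* if, read from its least word, it lists its words in increasing order. An increasing cycle is determined by its set of words.

**Lemma 3 (Fixed Word Order).** *Fix $c>0$. Suppose that $Z_1(W)\ge n^{-6}$ and that every cycle in $W$ has weight at most $2^{-c|W|}$. Then $W$ has a linear order whose increasing cycles have total weight at least $2^{-O(\log^2n)}$. The implied constant depends only on $c$.*

*Proof.* Let $G$ be the digraph on $W$ whose edges satisfy $B_{uv}\ge n^{-9}$. By (F1), the cycles of $G$ have total weight at least $n^{-6}-n^{-7}\ge n^{-7}$. Each has length at least $c|W|/(9\log n)$, so every fractional packing has value at most $(9\log n)/c$. Lemma 2 gives a set $F$ such that $G-F$ is acyclic and $f=|F|$ satisfies
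$$(f+1)^f\le2^{O(\log^2n)}.$$

Let $N(a,b)$ be the total weight of the walks of positive length in $G$ from $a$ to $b$ whose interior avoids $F$. For $a,b\in F$, such a walk visits any $v\notin F$ at most once. Those that visit $v$ have total weight $N(a,v)N(v,b)$. In particular,
$$N(a,v)N(v,b)\le N(a,b).\tag{1}$$

A *type* is a nonempty cyclic sequence $\sigma=(a_1,\dots,a_r)$ of distinct words of $F$. Put $\Pi(\sigma)=\prod_iN(a_i,a_{i+1})$, where $a_{r+1}=a_1$. This is at least the weight of the cycles of $G$ that meet $F$ in the sequence $\sigma$. There are at most $(f+1)^f$ types, so some type satisfies
$$\Pi(\sigma)\ge\eta:=n^{-7}(f+1)^{-f}.$$
Choose a shortest such type.

Independently for each $i$, draw one of the walks counted by $N(a_i,a_{i+1})$, with probability proportional to its weight. The $i$th walk visits $v\notin F$ with probability
$$p_i(v)=\frac{N(a_i,v)N(v,a_{i+1})}{N(a_i,a_{i+1})}.$$
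For $i<j$, split $\sigma$ into the shorter types
$$\sigma'=(a_{i+1},\dots,a_j),\qquad\sigma''=(a_{j+1},\dots,a_r,a_1,\dots,a_i).$$
Apply (1) to $N(a_j,a_{i+1})$ and $N(a_i,a_{j+1})$. By minimality of $\sigma$,
$$\eta^2>\Pi(\sigma')\Pi(\sigma'')\ge\Pi(\sigma)\,p_i(v)p_j(v)\ge\eta\,p_i(v)p_j(v).$$

Assign each $v\in W\setminus F$ to an index $i$ maximizing $p_i(v)$. Every other index $j$ then has $p_j(v)\le\sqrt\eta\le n^{-3}$. By a union bound, with probability at least $1/2$ each walk uses only interior words assigned to its own index.

Order $W$ by listing $a_1$, the words assigned to 1, $a_2$, the words assigned to 2, and so on. Within each group use a topological order of $G-F$, and put the unused words of $F$ last. On the event above, the concatenated walks form an increasing cycle. Different outcomes give different cycles, so these cycles have total weight at least $\Pi(\sigma)/2\ge\eta/2$. ∎

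**Lemma 4.** *If $Z_1(W)\ge n^{-6}$, then $Z_2(W)\ge2^{-|W|-O(\log^2n)}$.*

*Proof.* This is immediate if some cycle in $W$ has weight above $2^{-|W|/2}$. Otherwise apply Lemma 3, and then Cauchy–Schwarz to the at most $2^{|W|}$ increasing cycles. ∎

## A.2 Proof of Theorem 1

**Lower bound.** Run $Q$ from a uniformly random word. By symmetry, $\mathbb ET=H(Q)$, and each word is visited $H(Q)/n$ times in expectation before $T$.

Let $\omega$ range over all loops from 0 to 0, simple or not. Let $q(\omega)$ be the probability of the last step of $\omega$, and put
$$\kappa_0=\sum_\omega w(\omega)^2,\qquad\kappa=\sum_\omega w(\omega)^2\bigl(1-q(\omega)\bigr).$$

Suppose a repetition ending at $T$ starts at a time $t\ge1$. Then $X_{t-1}$ differs from the penultimate word of its loop, since otherwise a repetition would end at $T-1$. We sum over the visit at time $t-1<T$ and over the loop, using that the columns of $Q$ sum to 1. Adding the case $t=0$ gives
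$$1\le\kappa_0+\frac{H(Q)}n\cdot n\kappa.$$

A loop is a sequence of jumps in $\{1,\dots,n\}$ whose sum is $rn$ for some $r\ge1$. For fixed $r$, these loops have total weight at most 1, and each has weight at most $(2-2^{1-n})^{-rn}$. Thus all $r\ge2$ together contribute $O(4^{-n})$ to $\kappa_0$ and $\kappa$.

For $r=1$ there are $2^{n-1}$ loops, each of weight $2^{-n}(1+O(n2^{-n}))$. For $j<n$, a fraction $2^{-j}$ of them have last jump $j$. The average of $q$ is therefore $\frac13+O(2^{-n})$. Hence $\kappa_0=O(2^{-n})$ and $\kappa=\frac132^{-n}(1+O(n2^{-n}))$, which gives
$$H(Q)\ge3\cdot2^n-O(n).$$

**Upper bound.** We use Theorem 2, whose proof in A.3 depends only on A.1. We may assume $H\ge2^n$. By Lemma 1 and Cauchy–Schwarz,
$$Z:=Z_2(V_0)\le2n^{11}2^{-n},\qquad w(\mathcal A)\le\sqrt{Z|\mathcal A|}\tag{2}$$
for every family $\mathcal A$ of cycles in $V_0$. All cycles below lie in $V_0$.

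*Step 1: no word is very frequent.* Let $r=\lceil n^{3/4}\rceil$. There are at most $n^{r+1}$ cycles of length at most $r$. By (2), their total weight is at most $2^{-n/3}$.

Start the chain from $\pi$. By Lemma 1(a) and (F2), $X_0,\dots,X_{r-1}$ are distinct words except with probability at most $n^{-7}+2^{-n/3}\le1/r$. The expected number of occurrences of $v$ among them is thus at most 2. It is also at least $r(\pi(v)-r/H)$. Therefore
$$\Sigma:=\sum_v\pi(v)^2\le\max_v\pi(v)\le3n^{-3/4}.\tag{3}$$

*Step 2: a typical cycle is determined by its set of words.* Let $L=\lceil\log^3n\rceil$. Lemma 4 and (2) imply
$$Z_1(V_0\setminus Y)<n^{-6}\quad\text{whenever }Y\subseteq V,\ |Y|\ge L.\tag{4}$$

Call an edge $(u,v)$ *strong* if $B_{uv}\ge n^{-3}$. For distinct $u,v\in C$, let $d_C(u,v)$ be the number of steps from $u$ to $v$ along $C$. Call $C$ *regular* if:

1. $|C|>r$;
2. all edges of $C$ are strong;
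3. $d_C(u,v)\le L$ for every strong edge $(u,v)$ between distinct words of $C$.

The cycles violating condition 1 have weight at most $2^{-n/3}$. By (F1), those violating condition 2 have weight at most $1/n$.

Suppose $C$ violates condition 3 at $(u,v)$. It consists of a path $\alpha$ from $u$ to $v$ with at least $L$ interior words, followed by a path $\alpha'$ from $v$ to $u$. Adding the edge $(u,v)$ to $\alpha'$ gives a cycle that avoids the interior of $\alpha$. For fixed $\alpha$, (4) shows that the possible $\alpha'$ have total weight at most $n^3\cdot n^{-6}$. Summing over $\alpha$ by (F1), and then over $(u,v)$, gives at most $1/n$.

The regular cycles therefore have total weight at least $1-3/n$.

Suppose two different regular cycles $C,C'$ have the same words. Choose an edge $(u,v)$ of $C'$ that is not in $C$. Then $2\le d_C(u,v)\le L$. Each edge of $C$ between $u$ and $v$ is strong, so it advances between 1 and $L$ positions along $C'$. The total advance lies in $[2,L^2]$. But it must equal 1 modulo $|C'|$, and $|C'|>r>L^2$. This is a contradiction, so regular cycles have distinct sets of words.

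*Step 3: the factor $1/3$.* Put
$$\phi(C)=\sum_{(u,v)\in C}\pi(u)(1-B_{uv}),\qquad\xi=n^{-1/3},\qquad\varepsilon=e^{-2\xi^2/\Sigma}.$$
By (3), $\varepsilon\le\exp(-\frac23n^{1/12})$. We discard two small families of regular cycles.

First, by Hoeffding's inequality, at most $2^n\varepsilon$ subsets $S\subseteq V$ have $\pi(S)<\frac12-\xi$. By Step 2 and (2), the regular cycles with $\pi(C)<\frac12-\xi$ have weight $o(1/n)$.

Second, let $c_u=\sum_vB_{uv}^2$. This is the mean of $B_{uv}\in[0,1]$ when $v$ is the successor of $u$, with value 0 at EOS. By Hoeffding's lemma, the matrix with entries
$$B_{uv}\exp\Bigl(\lambda\pi(u)(B_{uv}-c_u)-\lambda^2\pi(u)^2/8\Bigr)$$
is substochastic. Apply (F1) to it with $\lambda=4\xi/\Sigma$. The cycles satisfying $\sum_{(u,v)\in C}\pi(u)(B_{uv}-c_u)>\xi$ then have weight at most $ne^{-\lambda\xi+\lambda^2\Sigma/8}=n\varepsilon$ under $B$.

Let $\mathcal G$ be the family of remaining regular cycles. Then $w(\mathcal G)\ge1-4/n$ and $|\mathcal G|\le2^n$.

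Label the words as in Theorem 2 with $s=0$, and put $e_u^2=\sum_v(\sqrt{B_{uv}}-\sqrt{Q_{uv}})^2$. We have $\sum_vQ_{uv}^2=\frac13+O(2^{-n})$ and
$$\Bigl|c_u-\sum_vQ_{uv}^2\Bigr|\le2\sum_v|B_{uv}-Q_{uv}|\le4e_u.$$
Cauchy–Schwarz and (3) now give
$$\sum_u\pi(u)\,\bigl|c_u-\tfrac13\bigr|=O(n^{-3/8}\log n)\le\xi.$$
Every $C\in\mathcal G$ therefore satisfies
$$\phi(C)\ge\tfrac23\pi(C)-2\xi\ge\tfrac13-3\xi.\tag{5}$$

*Step 4: counting repetitions.* Return to the chain started at $o$. Call $(t,C)$ *marked* if $t<T$, $C\in\mathcal G$, $E_t(C)$ holds, and the step after time $t+2|C|$ does not follow $C$. Let $M$ be the number of marked pairs. Each $t$ occurs in at most one pair, so $M\le T$. The Markov property, (5) and Cauchy–Schwarz give
$$\mathbb EM=H\sum_{C\in\mathcal G}w(C)^2\phi(C)\ge H\bigl(\tfrac13-3\xi\bigr)(1-4/n)^2\,2^{-n}.\tag{6}$$

Suppose $(t,C)$ and $(t',C')$ are marked with $t<t'$, and write $\tau=t+2|C|$. Then $t'<T\le\tau$. If $t'+|C'|\le\tau$, the first lap of $C'$ runs along $C$, so $C'=C$. The event $E_{t'}(C)$ would then force the step after $\tau$ to follow $C$, a contradiction. Hence $t'+|C'|\ge\tau+1$.

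Whether $(t,C)$ is marked is decided by time $\tau+1$, so it is known when the second lap of $C'$ begins. For fixed $t'$, the possible first laps are disjoint events, and the second lap has conditional probability $w(C')\le\sqrt Z$. There are fewer than $2n$ choices of $t'$. Therefore
$$\mathbb E\binom M2\le2n\sqrt Z\;\mathbb EM.$$
Since $M\le1+\binom M2$, we obtain $\mathbb EM\le(1-2n\sqrt Z)^{-1}$. Together with (2) and (6), this proves $H\le(3+O(n^{-1/3}))2^n$. ∎

## A.3 Proof of Theorem 2

The left side is at most $2n$, so we may assume that $n$ is large and $s\le n/4$. Lemma 1 gives
$$Z:=Z_2(V_0)\le2n^{11}2^{s-n}\le2^{-n/2}.$$
Thus Lemma 3 applies to $V_0$ with $c=1/4$. Extend its order to $V$ and label the words $0,\dots,n-1$ accordingly. Let $\mathcal F$ be the family of increasing cycles in $V_0$ of positive weight. Then $w(\mathcal F)\ge2^{-O(\log^2n)}$.

Define
$$\beta_u=\sum_v\sqrt{B_{uv}Q_{uv}}\in[0,1],\qquad\beta(C)=\prod_{u\in C}\beta_u,\qquad D=\sum_u(1-\beta_u).$$
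The sum in the theorem is at most $2D$.

The matrix with entries $\sqrt{B_{uv}Q_{uv}}/\beta_u$, with a zero row when $\beta_u=0$, is substochastic. The jumps of an increasing cycle sum to $n$, so its weight under $Q$ is at least $2^{-n}$. By (F1),
$$\sum_{C\in\mathcal F}\frac{\sqrt{w(C)}}{\beta(C)}\le n2^{n/2}.$$
Increasing cycles have distinct sets of words, so
$$\sum_{C\in\mathcal F}\beta(C)^2\le\prod_u(1+\beta_u)\le2^ne^{-D/2}.$$
Hölder's inequality with weights $\frac25,\frac25,\frac15$ gives
$$w(\mathcal F)^5\le\Bigl(\sum_{\mathcal F}w^2\Bigr)^2\Bigl(\sum_{\mathcal F}\frac{\sqrt w}\beta\Bigr)^2\sum_{\mathcal F}\beta^2\le n^2(2^nZ)^2e^{-D/2}.$$
Taking logarithms yields $D=O(s+\log^2n)$. ∎

## A.4 Proof of Theorem 3

Write $x=x(k,\gamma)$, $\mathcal P=\mathcal P(k,\gamma)$ and $d=\max(2,\lceil1/\gamma\rceil)\le k$. The uniform vector on $\{1,\dots,d\}$ shows that $x\ge d^{1/d}>1$. For every probability vector $p$ and every $y>1$, Cauchy–Schwarz gives
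$$\sum_jp_j^2y^j\ge\Bigl(\sum_{j\ge1}y^{-j}\Bigr)^{-1}=y-1.\tag{7}$$
Hence $x\le2$. We first prove two lemmas, which extend Lemma 4 to constrained models.

**Lemma 5.** *For every $\varepsilon>0$ there is $\theta>0$ with the following property. If $p\ge0$ has at most $k$ nonzero entries, each at most $\gamma$, and total mass in $[1-\theta,1]$, then $\sum_jp_j^2x^j\ge1-\varepsilon$.*

*Proof.* Otherwise take a sequence of counterexamples with mass tending to 1. Their entries satisfy $p_j\le x^{-j/2}$, so a subsequence converges in $\ell^1$. Its limit $p$ is a probability vector satisfying both constraints. By Fatou's lemma, $\sum_jp_j^2x^j\le1-\varepsilon$.

Collect the mass $t_J=\sum_{j\ge J}p_j$ at coordinate $J$. By Cauchy–Schwarz,
$$t_J^2x^J\le\frac x{x-1}\sum_{j\ge J}p_j^2x^j\longrightarrow0.$$
For large $J$ we obtain $p'\in\mathcal P$ with $\sum_j(p_j')^2x^j<1$. This finite sum stays below 1 when $x$ is slightly increased, contrary to the definition of $x$. ∎

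**Lemma 6.** *If $B$ is a $(k,\gamma)$-model and $Z_1(W)\ge n^{-6}$, then $Z_2(W)\ge x^{-|W|}2^{-o(n)}$, uniformly in $B$ and $W$.*

*Proof.* We may assume that every cycle in $W$ has weight at most $x^{-|W|/2}$. By Lemma 3, there are an order and a word $a$ such that the increasing cycles with least word $a$ have weight at least $2^{-O(\log^2n)}$. Append a copy $a'$ of $a$ at the end of the order, and regard these cycles as increasing paths from $a$ to $a'$.

*Removing rarely used words.* For a set $S$ of words strictly between $a$ and $a'$, let $h(S)\le1$ be the weight of these paths with interior in $S$. Put
$$\Lambda(S)=1-\ln h(S),\qquad\lambda=\frac{\ln n}{2n}.$$
Choose $S$ minimizing $\Lambda(S)e^{\lambda|S|}$, and write $\Lambda=\Lambda(S)$. Comparison with the full set gives $\Lambda=O(\sqrt n\log^2n)$. In particular, $\lambda\Lambda\le1$ and $h(S)\ge2^{-o(n)}$.

Draw an increasing path with interior in $S$, with probability proportional to its weight. Let $q_u$ be the probability that it visits $u$. For $u\in S$ we have $h(S\setminus\{u\})=h(S)(1-q_u)$. Minimality gives $\Lambda-\ln(1-q_u)\ge e^\lambda\Lambda$, and so
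$$q_u\ge1-e^{-\lambda\Lambda}\ge\lambda\Lambda/2.\tag{8}$$
This also holds for $u=a$, since $q_a=1$.

*Comparing transitions.* Label $a$, the words of $S$, and $a'$ in order by $0,\dots,r$, where $r\le|W|$. Let $h_u$ be the weight of the increasing paths from $u$ to $r$ on these labels, with $h_r=1$. By (8), every $h_u$ is positive. The random path is a Markov chain with transitions
$$P_{uv}=B_{uv}h_v/h_u,\qquad u<v\le r.$$

Let $D_u=\sum_{v>u}P_{uv}\ln(P_{uv}/B_{uv})\ge0$ be the relative entropy of this row with respect to the next-word distribution at $u$. The probability of each path is its weight divided by $h(S)$. Hence
$$\sum_{u<r}q_uD_u=-\ln h(S)\le\Lambda.$$
By (8), $\sum_uD_u\le2/\lambda=4n/\ln n$.

Put $g_u=\min\{1,\sum_jP_{u,u+j}^2x^j\}$. By (7), $g_u\ge x-1$ for every $u<r$. Fix $0<\varepsilon<1$ and take $\theta$ from Lemma 5. All but $o(n)$ labels have $D_u\le2\theta^2$. For these, Pinsker's inequality shows that the vector $p_j=\min(P_{u,u+j},B_{u,u+j})$ has mass at least $1-\theta$. Lemma 5 then gives $g_u\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary, $\prod_ug_u\ge2^{-o(n)}$.

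*Summing squares.* Let $\Phi_r=1$ and $\Phi_u=\sum_{v>u}P_{uv}^2\Phi_v$. Thus $\Phi_0$ is the sum of the squared probabilities of all paths. Backward induction, using $g_v\le1$, gives
$$\Phi_u\ge x^{u-r}\Bigl(\sum_jP_{u,u+j}^2x^j\Bigr)\prod_{u<v<r}g_v\ge x^{u-r}\prod_{u\le v<r}g_v.$$
Therefore $Z_2(W)\ge h(S)^2\Phi_0\ge x^{-|W|}2^{-o(n)}$. ∎

**Upper bound.** Suppose $\sum_u(B^j)_{uv}\ge I$ for some word $v$, where $j\in\{1,2\}$. We may assume $H\ge n^{10}$. Let
$$U=\{u:(B^j)_{uv}\ge1/n\}.$$
Every entry of $B^j$ is at most $\gamma$, so $|U|\ge(I-1)/\gamma$. We claim that some $W\subseteq V_0$ satisfies $|W\cap U|\le2$ and $Z_1(W)\ge n^{-6}$.

If $\pi(U)\le n^{-3}$, Lemma 1(a) shows that the chain started from $\pi$ stays in $V_0\setminus U$ up to time $n$ with probability at least $1/2$. By (F2), we can take $W=V_0\setminus U$.

If $\pi(U)>n^{-3}$, Lemma 1(a) gives $\pi(v)\ge n^{-4}-2/H\ge n^{-5}$. The chain started at $v$ therefore leaves $V_0$ by time $n+2$ with probability at most $n^{-2}$. Let $\rho\ge0$ be the time of its first visit to $U$. By the strong Markov property, the event
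$$\{\rho>n\}\cup\{\rho\le n,\ X_{\rho+j}=v\}$$
has probability at least $1/n$. If this event occurs and the chain stays in $V_0$, its first cycle contains at most two words of $U$. By (F2), the cycles in $V_0$ with this property have weight at least $1/(2n)$. Each lies in one of at most $n^2$ sets $(V_0\setminus U)\cup Y$ with $Y\subseteq V_0$ and $|Y|\le2$. One of these sets proves the claim.

Now $|W|\le n-I/\gamma+O(1)$, and Lemma 1(b) gives $H\le2n^{11}/Z_2(W)$. Lemma 6 yields the general upper bound. Lemma 4 yields the sharper one for $(k,\gamma)=(\infty,1)$.

**Lower bound.** Fix $1<y<x$. Choose $p\in\mathcal P$, supported on $\{1,\dots,J\}$, with $\sum_jp_j^2y^j\le1$. Put $m=n-\lceil I/\gamma\rceil-d$.

If $m<J$, then $n-I/\gamma=O(1)$. Since $H\ge1$, it suffices to exhibit one admissible model. Give every row the same probability vector, supported on at most $d$ words and with largest entry $\gamma$. Then $B^2=B$, and some column sum is $\gamma n$.

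If $m\ge J$, place $m$ words on the ring $\mathbb Z_m$ and set $B_{u,u+j}=p_j$. For inflow measured by $B$, let each remaining word move to word 0 with probability $\gamma$ and otherwise to EOS. For inflow measured by $B^2$, let $d$ of the remaining words do this, and let the others move uniformly to those $d$ words. In either case word 0 has inflow at least $I$.

Start on the ring. The numbers $p_j^2y^j$ form a subprobability vector. So the loops at a given word whose jumps sum to $rm$ have total squared weight at most $y^{-rm}$. A repetition therefore starts at any given time with probability at most $\delta=1/(y^m-1)$. It follows that $\Pr(T\le t)\le t\delta$, and
$$H\ge\sum_{t\ge0}\max(0,1-t\delta)\ge\frac{y^m-1}2.$$
Letting $y\uparrow x$ proves the general lower bound. For $(k,\gamma)=(\infty,1)$, use $Q$ on the ring instead. Its horizon is $\Omega(2^m)$ by A.2. ∎

## A.5 Proofs of Corollaries 3.1 and 3.2

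**Corollary 3.1.** If $p$ has at most $k$ nonzero entries and $y\ge1$, then
$$1\le\Bigl(\sum_jp_j^2y^j\Bigr)\sum_{j:p_j>0}y^{-j}\le\Bigl(\sum_jp_j^2y^j\Bigr)\sum_{j=1}^ky^{-j}.$$
Thus $x(k,1)\le\varphi_k$. The vector $p_j=\varphi_k^{-j}$, $1\le j\le k$, gives equality. Apply Theorem 3 with $I=0$. ∎

**Corollary 3.2.** Let $x=x(\infty,\gamma)$. If $\gamma\ge1/2$, take $p=(2^{-1},2^{-2},\dots,2^{-J},2^{-J})$. For $1\le y<2$, the sum $\sum_jp_j^2y^j$ tends to $y/(4-y)<1$ as $J\to\infty$. Hence $x=2$.

If $\gamma<1/2$, use the identity
$$\sum_jp_j^2y^j=y-1+\sum_j\bigl(p_j-(y-1)y^{-j}\bigr)^2y^j.$$
For $y<2$ close enough to 2, the term $j=1$ shows that this is at least $y-1+y(1-1/y-\gamma)^2>1$ for every $p\in\mathcal P$. Hence $x<2$.

Finally, let $\gamma\to0$ and $d=\lceil1/\gamma\rceil$. We already have $\ln x\ge(\ln d)/d$, which is the required lower bound and implies $x-1\ge1/d$. Fix $0<\varepsilon<1$ and put $J=\lfloor(1-\varepsilon)/\gamma\rfloor$. Every $p\in\mathcal P$ has mass at least $\varepsilon$ beyond $J$. If $y>1$ and $\sum_jp_j^2y^j\le1$, Cauchy–Schwarz gives
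$$\varepsilon^2\le\sum_{j>J}y^{-j}=\frac{y^{-J}}{y-1}.$$
Letting $y\uparrow x$ yields $x^J\le d/\varepsilon^2$. Therefore $\ln x\le(1+o(1))\,\gamma\ln(1/\gamma)/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
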